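# Many-Class Domain Adaptation without the Ideal Joint Error: Theory, Algorithms, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds for unsupervised domain adaptation (UDA) contain the ideal joint error $\lambda$. This term depends on the target labels and on the learned features, so the bounds do not show that aligning two domains matches their classes correctly. We prove that $\lambda$ can be removed when the $K$ classes are sampled from a population. The population is arbitrary, and no relation between the source and target distributions of a class is assumed. Simultaneously for all feature extractors in a family $\Psi$ and all classifiers, the target error is at most a constant times the sum of the source error, the multi-class disagreement divergence, and $\ln(K|\Psi|)/K$. The capacity of the classifiers does not enter. For the Multi-Class Scoring Disagreement divergence, taken in both directions, the same sum bounds the distance between class-conditional feature distributions. No such bound holds for domain discriminators of VC dimension $o(K)$. A directed divergence extends the theory to label shift, partial UDA and open set UDA. We also show that no algorithm can improve the order $\ln|\Psi|/K$.

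## 1 Introduction

In unsupervised domain adaptation, a learner has labeled data from a source distribution $P$ and unlabeled data from a target distribution $Q$. Adversarial methods [5], [6] train a feature extractor $\psi$ so that the source classes are separated and the two domains look alike. They are motivated by bounds of the form [1]–[4]

$$\text{target error}\le\text{source error}+\text{domain divergence}+\lambda, \tag{1}$$

where $\lambda$ is the smallest sum of source and target errors attainable on the features. The methods minimize the first two terms and treat $\lambda$ as a constant. But $\lambda$ depends on $\psi$. An extractor that places each target class on a wrong source class makes both observable terms zero and misclassifies the whole target domain [8], [9].

Zhang *et al.* [1] introduce the Multi-Class Scoring Disagreement (MCSD) divergence. They argue that adversarial training against a pair of $K$-class classifiers promotes the alignment of *conditional* distributions, whereas a binary discriminator aligns only the marginals. Their bound has the form (1), so it does not establish this claim.

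We prove a form of the claim for problems with many classes. Our assumption is that the classes are themselves a random sample, as are the persons in re-identification or the speakers in speaker recognition. The reason it helps is simple. Alignment through a correct matching survives any change in the list of classes. Alignment through a wrong matching needs the errors of different classes to cancel, and for a fixed extractor this is exponentially unlikely. The difficulty is that the classifier is trained on the sampled classes and may have far more than $K$ parameters, so a union bound over classifiers is useless. We avoid one by using the classifier of one class list as the auxiliary classifier for the others.

### 1.1 Relations with Existing Works

#### 1.1.1 Domain Adaptation Theories

Bounds of type (1) are due to Ben-David *et al.* [2] and Mansour *et al.* [3], with multi-class margin versions in [1], [4]. For a worst-case list of classes, $\lambda$ cannot be dropped [7]–[9]. Existing guarantees without it impose a relation between the domains, such as connectedness of their supports [10], a shared cluster structure in feature space [11], or an exact linear map together with an asymmetry condition [12]. Chuang *et al.* [13] stress that the complexity of the extractor matters more than that of the classifier. Our results identify the number of classes as the scale against which that complexity should be measured.

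#### 1.1.2 Learning with Randomly Sampled Classes

The sampling model is that of Zheng *et al.* [14], who use it to extrapolate supervised accuracy for classifiers trained one class at a time.

The closest precedent for our mechanism is the "common nonsense" theorem of Goldwasser *et al.* [15]. If a common random set of texts is deleted from two languages with $N$ texts, then a translator in a family $\Theta$ is learned without supervision to error $O(\ln|\Theta|/N)$, and this is tight. There, the items are discrete points, translators are injective, the true translator lies in $\Theta$, and alignment means exact containment of supports.

In record linkage, the number of candidate matches per record is used to estimate the error rates of a given pairwise matching rule [16], [17].

In our setting, classes are arbitrary overlapping distributions and no correct extractor need exist. The classifier is trained jointly on all classes. Alignment is approximate, and is measured only through disagreements between classifiers.

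The proofs use the ghost sample of Vapnik and Chervonenkis [18]. The proof of Theorem 3 also borrows the Cauchy–Schwarz step of Chao's species bound [19] and the mixing of two tuples from direct product testing [20].

#### 1.1.3 Variants of Problem Settings

In partial UDA, some source classes are absent from the target. In open set UDA, the target also has unknown classes. Both are treated algorithmically in [1]. Exact alignment is harmful in these settings, so we use the asymmetric relaxation of Wu *et al.* [10], in which the target need only be dominated by a multiple of the source.

### 1.2 Contributions

- We remove $\lambda$ from the bound of [2] (Theorem 1) and from a two-sided form of the bound of [1] (Theorem 2). The latter theorem also shows that marginal alignment implies conditional alignment.
- We obtain a target error guarantee for the adversarial objective with *learned* features, and show that discriminators of low capacity admit no such guarantee (Section 3).
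- We prove one bound for label shift, partial UDA and open set UDA that involves no target labels (Theorem 3).
- We show that the rate $\ln|\Psi|/K$ is optimal among all algorithms (Theorem 4), and that the square root term in Theorem 3 is needed (Proposition 2).

## 2 A Theory of Many-Class Domain Adaptation

Proofs are deferred to the appendices.

### 2.1 Learning Setup

A *class* is a tuple $z=(a,b,P_z,Q_z)$. Here $P_z$ and $Q_z$ are its source and target distributions on the instance space $\mathcal X$, while $a\in\{0,1\}$ and $b\in[0,1]$ are its source and target weights. We draw $K\ge2$ classes $z_k=(a_k,b_k,P_k,Q_k)$ independently from an arbitrary unknown population $\Pi$, and give class $z_k$ the label $k$. With $K_s=\sum_ka_k$ and $K_t=\sum_kb_k$, the two domains are

$$P=\frac1{K_s}\sum_ka_k\,P_k\otimes\delta_k,\qquad Q=\frac1{K_t}\sum_kb_k\,Q_k\otimes\delta_k .$$

The learner observes $P$ and the marginal $Q_x$. Sections 2 and 3 concern the *balanced closed set* setting, in which $a=b=1$.

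Three function spaces are fixed before the classes are drawn.

| Notation | Meaning |
|---|---|
| $\Psi$ | A finite family of feature extractors, for example a network with finite-precision parameters |
| $\mathcal H$ | A space of labeling functions from features to $[K]$, closed under permutations of the labels |
| $\mathcal F=\mathcal G^K$ | A space of scoring functions, where $\mathcal G$ is a space of real functions of the features containing the constant $-\rho$ |

Here $\rho>0$ is a margin. For measurability we take $\mathcal H$ and $\mathcal G$ to be countable. Their capacity is unrestricted. An extractor may treat the two domains differently, since $\mathcal X$ may include a domain tag.

We write $P^\psi,Q^\psi$ for the distributions induced by $\psi$, $\mathcal E_D(h)$ for the zero-one error under $D$, and $h_f=\arg\max_kf_k$. As in [1], the ramp loss is $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$ and the absolute margin loss is

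$$\mathcal E^{(\rho)}_D(f)=\mathbb E_{(x,y)\sim D}\Big[\Phi_\rho(f_y(x))+\sum_{k\ne y}\Phi_\rho(-f_k(x))\Big].$$

Probabilities refer to the draw of the classes, and $\delta\in(0,1)$ throughout.

### 2.2 Adaptation Bounds without the Ideal Joint Error

#### 2.2.1 The Bound based on Hypothesis Disagreement

The divergence of [2], applied to $K$-class hypotheses, is

$$d_{0\text{-}1}(\psi)=\sup_{h,h'\in\mathcal H}\big|Q^\psi_x(h\ne h')-P^\psi_x(h\ne h')\big| .$$

**Theorem 1.** *Let $s=\ln(2\sqrt K|\Psi|/\delta)$. In the balanced closed set setting, with probability at least $1-\delta$, all $\psi\in\Psi$ and $h\in\mathcal H$ satisfy*

$$\mathcal E_{Q^\psi}(h)\le\mathcal E_{P^\psi}(h)+4d_{0\text{-}1}(\psi)+\sqrt{\frac{8s\,\mathcal E_{Q^\psi}(h)}K}+\frac8K, \tag{2}$$

*and consequently*

$$\mathcal E_{Q^\psi}(h)\le2\,\mathcal E_{P^\psi}(h)+8d_{0\text{-}1}(\psi)+\frac{8s+16}K. \tag{3}$$

The right side of (3) involves no target labels. In particular, the ideal joint error is itself bounded by observable quantities:

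$$\lambda(\psi)\le3\inf_h\mathcal E_{P^\psi}(h)+8d_{0\text{-}1}(\psi)+\frac{8s+16}{K}.$$

This is consistent with the counterexamples in [8], [9], where the harmful extractor is built for the given classes. Theorem 1 says that a family with $\ln|\Psi|\ll K$ is very unlikely to contain such an extractor.

#### 2.2.2 The Bound based on Multi-Class Scoring Disagreement

Define the non-decreasing function

$$\kappa(t)=\frac{(K-1)\Phi_\rho(-t)+1-\Phi_\rho(t)}K\in[0,1].$$

By [1, Proposition 3], the MCSD of $f',f''$ under $D$ is

$$\mathrm{MCSD}_D(f',f'')=\frac1K\mathbb E_D\sum_k\Big[(K-1)|\Phi_\rho(-f_k')-\Phi_\rho(-f_k'')|+|\Phi_\rho(f_k')-\Phi_\rho(f_k'')|\Big].$$

Both $\Phi_\rho(-t)$ and $1-\Phi_\rho(t)$ are non-decreasing, so

$$\mathrm{MCSD}_D(f',f'')=\mathbb E_D\sum_k|\kappa(f'_k)-\kappa(f''_k)| . \tag{4}$$

We compare the two-sided marginal divergence with a class-conditional one:

$$\bar d_{MCSD}(\psi)=\sup_{f',f''\in\mathcal F}\big|\mathrm{MCSD}_{Q_x^\psi}(f',f'')-\mathrm{MCSD}_{P_x^\psi}(f',f'')\big|,$$

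$$d_{cond}(\psi)=\frac1K\sum_k\sup_{g\in\mathcal G}\big|\mathbb E_{Q_k^\psi}\kappa(g)-\mathbb E_{P_k^\psi}\kappa(g)\big| .$$

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $\psi\in\Psi$ and $f\in\mathcal F$ satisfy*

$$\max\big\{\mathcal E_{Q^\psi}(h_f),\ d_{cond}(\psi)\big\}\le40\,\mathcal E^{(\rho)}_{P^\psi}(f)+80\,\bar d_{MCSD}(\psi)+\frac{200s}K .$$

Our divergence differs from that of [1] in two respects.

First, it has an absolute value, which is necessary. If $\psi$ sends the whole target domain to a point where every score equals $-\rho$, then the one-sided divergence is zero and the target error is $1-1/K$.

Second, we do not require the scores to sum to zero. For affine scores on bounded features and $K\ge3$, this changes the divergence by a factor of at most $K/(K-2)$. Indeed, by (4) the unconstrained supremum is $K$ times the supremum for one coordinate. A score $g$ can be repeated in $K-2$ coordinates and balanced by $M-(K-2)g$ and $-M$, on which $\kappa$ is constant for large $M$.

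Theorems 1 and 2 need less than independence. They also hold if the classes are drawn without replacement from *any* fixed list of at least $2K$ classes.

### 2.3 Data-Dependent Bounds

Suppose each class supplies $n_s$ source examples and $n_t$ target examples, and the target examples are shuffled. The pairs of empirical distributions $(\widehat P_k,\widehat Q_k)$ are again independent and identically distributed classes. This gives the following.

**Corollary 1.** *Theorems 1 and 2 hold unchanged for the empirical distributions $\widehat P$ and $\widehat Q$, for all $n_s,n_t\ge1$.*

Thus the error on the unlabeled target sample is bounded by a function of the training data, with no Rademacher term. An overly rich classifier space may make the empirical divergence large, but it cannot make the bound false.

## 3 Connecting Theory with Algorithms

The McDalNets framework of [1] minimizes a source loss plus a disagreement divergence jointly over the extractor and the classifier. Since (3) is uniform in $\psi$, it applies to the result of such a minimization.

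**Corollary 2.** *Let $(\hat\psi,\hat h)$ minimize $\mathcal E_{P^\psi}(h)+4d_{0\text{-}1}(\psi)$, with minimum value $\mathrm{OPT}$. With probability at least $1-\delta$,*

$$\mathcal E_{Q^{\hat\psi}}(\hat h)\le2\,\mathrm{OPT}+\frac{8s+16}K .$$

Theorem 2 gives the corresponding statement for $\bar d_{MCSD}$.

Now replace the two auxiliary classifiers by a domain discriminator [5], that is, by a family $\mathcal D$ of subsets of the feature space.

**Proposition 1.** *There is a balanced closed set population on the unit circle with the following properties, where $\psi$ is the identity.*

1. *Almost surely, affine scores attain zero source margin loss.*
2. *Every family $\mathcal D$ of VC dimension $n\ge1$ satisfies $\mathbb E\sup_{A\in\mathcal D}|Q_x(A)-P_x(A)|\le C\sqrt{n/K}$, for an absolute constant $C$.*
3. *Every learner has expected target error at least $1-1/K$.*

Hence no analogue of Theorem 1 holds for discriminators of VC dimension $o(K)$. What the proof of Theorem 1 needs is a test for each of the $2^K$ unions of predicted classes. A pair of $K$-class classifiers supplies these tests automatically, by a permutation of labels.

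## 4 Extensions for Partial and Open Set Domain Adaptation

We now allow general weights. Unequal $b_k$ give label shift, classes with $b_k=0$ give partial UDA, and classes with $a_k=0$ are the unknown classes of open set UDA. The learner has no score for an unknown class, which we represent by $f_k\equiv-\rho$.

For $f\in\mathcal F$, let $r_k=\Phi_\rho(-f_k)$ be the *response* of class $k$. It equals $1$ when $f_k\ge0$ and $0$ when $f_k\le-\rho$. These are the off-diagonal entries of the margin violation matrix of [1].

**Definition 1 (Directed scoring divergence).** For $B>0$, let

$$d_B(\psi,f)=\sup_{f'\in\mathcal F}\Big[\mathbb E_{Q^\psi_x}\sum_k(r_k-r'_k)_+-B\,\mathbb E_{P^\psi_x}\sum_k(r_k-r'_k)_+\Big],$$

where $r'$ denotes the responses of $f'$.

The auxiliary classifier $f'$ tries to withdraw responses on target data while keeping those on source data. The divergence uses all $K$ scores, as in [1], and is anchored at the task classifier, as in [4].

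**Definition 2.** The rejected, ambiguous and wrong target masses are

$$U=\mathbb E_{Q_x^\psi}\big[1-\max_kr_k\big],\qquad V=\mathbb E_{Q_x^\psi}\Big[\sum_kr_k-\max_kr_k\Big],\qquad W=\mathbb E_{(x,y)\sim Q^\psi}\sum_{k\ne y}r_k(x).$$

Only $W$ depends on target labels. Suppose the classifier answers "unknown" when all scores are negative. Then $W$ bounds the probability that it outputs a wrong class, including on instances of unknown classes. Without rejection, $\mathcal E_{Q^\psi}(h_f)\le W+U$.

Truncating the integrand in Definition 1 at $1$ shows that $d_B$ is at most $V$ plus the mass of $(Q_x^\psi-BP_x^\psi)_+$. Thus a misaligned class contributes in proportion to its weight. In $\bar d_{MCSD}$, by contrast, one misaligned class can be counted in all $K$ coordinates.

**Theorem 3.** *There is an absolute constant $C$ such that, for every population, the following holds with probability at least $1-\delta$. If $K_s\ge1$, then for all $\psi\in\Psi$, $f\in\mathcal F$ and $m\in[1,K_t]$,*

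$$W\le C\big(\eta+\sqrt{\eta\,U}\big), \tag{5}$$

*where $B=K_s/m$ and*

$$\eta=B\,\mathcal E^{(\rho)}_{P^\psi}(f)+d_B(\psi,f)+V+\frac{\ln(K|\Psi|/\delta)}m .$$

When the weights are $0$ or $1$, the parameter $m$ is any lower bound on the number of target classes. The learner need not know which classes are shared, or how many.

For label shift and partial UDA, the bound suggests the objective

$$\min_{\psi,f}\ B\,\mathcal E^{(\rho)}_{P^\psi}(f)+d_B(\psi,f)+U+V. \tag{6}$$

The term $U+V$ asks that exactly one class respond to each target instance. It plays the role of the entropy term in the algorithms of [1].

**Corollary 3.** *Suppose there are no unknown classes, and some $\psi^*\in\Psi$ satisfies $Q_k^{\psi^*}=P_k^{\psi^*}$ whenever $b_k>0$. On the event of Theorem 3, every minimizer $(\hat\psi,\hat f)$ of (6) satisfies, for an absolute constant $C'$,*

$$\mathcal E_{Q^{\hat\psi}}(h_{\hat f})\le C'\Big(B\inf_f\mathcal E^{(\rho)}_{P^{\psi^*}}(f)+\frac{\ln(K|\Psi|/\delta)}m\Big).$$

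## 5 Lower Bounds

**Theorem 4.** *For all integers $1\le n\le K$ and $\beta\ge1$, there are a family $\Psi=\{\psi_\theta\}$ of size $2^{n\beta}$, a space $\mathcal G$, and balanced closed set populations $\Pi_\theta$ with the following properties.*

1. *Under $\Pi_\theta$, the extractor $\psi_\theta$ makes the two conditional distributions of every class equal, and $\mathbb E\min_f\mathcal E^{(\rho)}_{P^{\psi_\theta}}(f)\le2^{1-\beta}n/K$.*
2. *Every learner that observes $P$ and $Q_x$ has expected target error at least $n/(11K)$ under some $\Pi_\theta$.*

Given any constant $C$, choose $\beta$ with $C2^{1-\beta}\le1/22$. Then no learner can guarantee $C$ times the best source loss plus $o(\ln|\Psi|/K)$. Taking $n=K$ shows that the excess error can be constant once $\ln|\Psi|$ is proportional to $K$.

The square root in (5) also cannot be removed.

**Proposition 2.** *Fix $0<\varepsilon\le\omega\le1/2$. For each $K$ there are a population, a single extractor and a choice of $f$ such that, with $m=K_t$ and fixed $\delta$,*

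$$W\ge\varepsilon/2-o(1),\qquad U\le\omega+o(1),\qquad\eta\le4\varepsilon^2/\omega+o(1)$$

*in probability as $K\to\infty$.*

Here $W\ge\frac14\sqrt{\eta U}-o(1)$, while $W/\eta$ can be arbitrarily large.

## 6 Conclusion

When classes are sampled, separating them in the source domain and aligning the domains against multi-class adversaries forces them to be matched correctly. This holds when the extractor family has far fewer bits than there are classes, and in general it fails beyond that point.

The guarantees therefore concern small adapters on problems with many classes. They say nothing about fine-tuning a large network on a few dozen classes. They also concern the exact divergences, and not their surrogates or the convergence of gradient methods. The constant in Theorem 3 is large, and we have not optimized it.

## Appendix A: Proof of Theorem 1

We use McDiarmid's inequality [21]. If $X$ is a function of independent variables, and changing the $i$th variable changes $X$ by at most $c_i$, then

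$$\Pr(X\le\mathbb EX-t)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).$$

**Lemma A.1.** *Let $z_1,\dots,z_K$ be the first half of an exchangeable sequence of $2K$ classes. Let $\mathcal R$ be a fixed countable family of maps $r:\mathcal X\to[0,1]^K$. Put*

$$\Delta_k(r)=\mathbb E_{P_k}r-\mathbb E_{Q_k}r\in\mathbb R^K,\qquad\Gamma=\sup_{r\in\mathcal R}\Big\|\sum_{k=1}^K\Delta_k(r)\Big\|_1 .$$

*For $s>0$, with probability at least $1-2\sqrt Ke^{-s}$, all $r\in\mathcal R$ and $J\subseteq[K]$ satisfy*

$$\frac12\sum_{k\in J}|\Delta_k(r)_k|\le\Gamma+\sqrt{\frac s2\sum_{k\in J}\|\Delta_k(r)\|_1^2}. \tag{7}$$

*Proof.* Each set $I=\{i_1<\dots<i_K\}\subseteq[2K]$ gives a class list $(z_{i_1},\dots,z_{i_K})$, with its own value $\Gamma(I)$. Call $I$ *bad* if this list violates (7) for some $r$ and $J$. All these lists have the same law. It therefore suffices to show that, for every fixed sequence of $2K$ classes, the fraction of bad sets is at most $2\sqrt Ke^{-s}$.

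Suppose a bad set exists. Choose a bad set $I_0=\{i_1<\dots<i_K\}$ with the largest value of $\Gamma$, and let $r,J$ witness its violation. For this one map $r$, define

$$X(\xi)=\Big\|\sum_{i=1}^{2K}\xi_i\Delta_i(r)\Big\|_1,\qquad\xi\in\{0,1\}^{2K}.$$

The map $r$ competes in the supremum defining every $\Gamma(I)$. So each bad set $I$ satisfies $X(\mathbf 1_I)\le\Gamma(I)\le\Gamma(I_0)$.

Let $\xi$ be uniform, and condition on all its entries except $\xi_{i_k}$, $k\in J$. For $k\in J$, averaging over $\xi_{i_k}$ shows that coordinate $k$ of the sum has expected absolute value at least $|\Delta_{i_k}(r)_k|/2$. Since (7) fails for $I_0$, the conditional mean satisfies

$$\mathbb EX\ge\frac12\sum_{k\in J}|\Delta_{i_k}(r)_k|>\Gamma(I_0)+\sqrt{\frac s2\sum_{k\in J}\|\Delta_{i_k}(r)\|_1^2}.$$

Changing $\xi_{i_k}$ changes $X$ by at most $\|\Delta_{i_k}(r)\|_1$. McDiarmid's inequality gives $\Pr(X\le\Gamma(I_0))\le e^{-s}$, conditionally and hence unconditionally. Thus there are at most $4^Ke^{-s}$ bad sets. The claim follows from $\binom{2K}K\ge4^K/(2\sqrt K)$. ∎

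*Proof of Theorem 1.* Fix $\psi$, and write $d=d_{0\text{-}1}(\psi)$. Let $\mathcal R$ consist of the maps $x\mapsto e_{h(\psi(x))}$ for $h\in\mathcal H$, where $e_k$ is the $k$th unit vector. Then

$$\Gamma=2K\sup_{h\in\mathcal H,\ S\subseteq[K]}(Q_x^\psi-P_x^\psi)(h\in S).$$

If $|S|\ne1$, there is a permutation $\pi$ that moves exactly the labels in $S$. Then $\{h\in S\}=\{h\ne\pi\circ h\}$, so the difference is at most $d$.

If $S=\{k\}$, choose $j\ne k$ with $P_x^\psi(h=j)\le1/(K-1)\le2/K$. Comparison with $S=\{j,k\}$ bounds the difference by $d+2/K$. Hence $\Gamma\le2Kd+4$.

Given $h$, let $\epsilon_k^P$ and $\epsilon_k^Q$ be its errors on class $k$ in the two domains, and take $J=\{k:\epsilon_k^Q>\epsilon_k^P\}$. We have $\Delta_k(r)_k=\epsilon_k^Q-\epsilon_k^P$. For $k\in J$, the probability vectors $\mathbb E_{P_k}r$ and $\mathbb E_{Q_k}r$ both put mass at least $1-\epsilon_k^Q$ on $k$. So $\|\Delta_k(r)\|_1\le2\epsilon_k^Q$, and (7) yields

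$$\frac K2\big(\mathcal E_{Q^\psi}(h)-\mathcal E_{P^\psi}(h)\big)\le2Kd+4+\sqrt{2sK\,\mathcal E_{Q^\psi}(h)}.$$

This is (2). It fails with probability at most $\delta/|\Psi|$ for each $\psi$, and we take a union bound. Finally, (3) follows from $\sqrt{8s\epsilon/K}\le\epsilon/2+4s/K$. ∎

## Appendix B: Proof of Theorem 2

For each $\psi$, apply Lemma A.1 to the maps $r=(\kappa(f_k\circ\psi))_{k\le K}$, $f\in\mathcal F$. With probability at least $1-\delta$, (7) holds for all $\psi$. Fix $\psi$ and $f$, and put $D=K\bar d_{MCSD}(\psi)$.

We have $\kappa(-\rho)=0$, and any coordinate of a scoring function may be replaced by $-\rho$. So (4) gives, for every $r\in\mathcal R$ and $S\subseteq[K]$,

$$\Big|\sum_k\sum_{j\in S}\Delta_k(r)_j\Big|\le D. \tag{8}$$

Splitting the coordinates by sign gives $\Gamma\le2D$.

For the map $r$ of our fixed $f$, define

$$\ell_k=\mathbb E_{P_k}\|r-e_k\|_1,\qquad\mu_k=1-\mathbb E_{Q_k}r_k,\qquad\phi_k=\sum_{j\ne k}\mathbb E_{Q_k}r_j,$$

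and let $L,\mu,\phi$ be their sums over $k$. Since $1-\Phi_\rho(t)\le\kappa(t)\le\Phi_\rho(-t)$, we have $L\le K\mathcal E^{(\rho)}_{P^\psi}(f)$. Taking $S=[K]$ in (8) gives $K-\mu+\phi\le K+L+D$, that is,

$$\phi\le\mu+L+D. \tag{9}$$

Let $J=\{k:\phi_k+\ell_k\le2\}$. At most $(\phi+L)/2$ indices lie outside $J$. Also $\mu_k\le1$ and $\Delta_k(r)_k\ge\mu_k-\ell_k$. Therefore

$$\sum_{k\in J}|\Delta_k(r)_k|\ge\mu-\frac{\phi+L}2-L\ge\frac\mu2-2L-\frac D2 .$$

For $k\in J$ we have $\|\Delta_k(r)\|_1\le\ell_k+\mu_k+\phi_k\le3$. By (9), the sum of squares in (7) is at most $3\Lambda$, where $\Lambda=2\mu+2L+D$. Thus (7) gives

$$\frac\mu4-L-\frac D4\le2D+\sqrt{3s\Lambda/2}\le2D+\frac\Lambda{16}+6s .$$

Rearranging, $\mu\le9L+18.5D+48s$. Using (9) again,

$$\sum_k\mathbb E_{Q_k}\|r-e_k\|_1=\mu+\phi\le19L+38D+96s. \tag{10}$$

If $h_f$ errs on an instance with label $y$, then $r_j\ge r_y$ for some $j\ne y$, so $\|r-e_y\|_1\ge1$. Hence (10) bounds $K\mathcal E_{Q^\psi}(h_f)$.

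For $d_{cond}$, let $r'$ be the map of any $f'\in\mathcal F$, and consider

$$G=\sum_j\min(r_j,r'_j)=\tfrac12\big(\|r\|_1+\|r'\|_1-\|r-r'\|_1\big).$$

Each of the three norms is an MCSD integrand, so $|\sum_k(\mathbb E_{Q_k}G-\mathbb E_{P_k}G)|\le3D/2$. Also $|G-r'_k|\le\|r-e_k\|_1$ pointwise, for each $k$. It follows that

$$\Big|\sum_k\big(\mathbb E_{Q_k}r'_k-\mathbb E_{P_k}r'_k\big)\Big|\le\tfrac32D+L+\mu+\phi .$$

Given $g_1,\dots,g_K\in\mathcal G$, split the indices by the sign of $\mathbb E_{Q_k^\psi}\kappa(g_k)-\mathbb E_{P_k^\psi}\kappa(g_k)$. Apply the last inequality to each part, with $f'_k=g_k$ on that part and $f'_k=-\rho$ elsewhere. Taking the supremum over the $g_k$ and using (10),

$$Kd_{cond}(\psi)\le3D+2L+2(\mu+\phi)\le40L+79D+192s.\qquad∎$$

## Appendix C: Proofs of Theorem 3 and Corollary 3

We first treat responses that are indicators of sets. Let $\mathcal C$ be a countable family of measurable subsets of a space $\Omega$, with $\emptyset\in\mathcal C$. Let $z=(z_1,\dots,z_K)$ have independent and identically distributed entries. Each $z_k$ determines measures $p_k,q_k$ on $\Omega$ of mass at most $1$. Put $p=\sum_kp_k$ and $q=\sum_kq_k$.

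A *head* is a tuple $C\in\mathcal C^K$. For a head, define the non-negative quantities

$$\ell=\sum_k\Big[p_k(\Omega\setminus C_k)+\sum_{j\ne k}p_k(C_j)\Big],\qquad d=\sum_k\sup_{C'\in\mathcal C}(q-p)(C_k\setminus C'),$$

$$u=q\Big(\Omega\setminus\bigcup_kC_k\Big),\qquad v=\int\Big(\sum_k\mathbf 1_{C_k}-1\Big)_+dq,\qquad w=\sum_k\sum_{j\ne k}q_k(C_j).$$

**Lemma C.1.** *Let $s_0=2\ln(7K^5/\delta)$. With probability at least $1-\delta$, every head satisfies*

$$w^2\le2^{21}(u+w)(\ell+d+v+s_0).$$

*Proof.* Fix integers $1\le t\le M\le K^2$ such that $\gamma:=t^2/(2^{18}M)\ge s_0$. Then $\gamma\ge1$ and $t\ge2^{18}\gamma$. Let $A$ be the set of lists $z$ that have a head with

$$w\ge t,\qquad u+w\le M,\qquad\ell+d+v\le\gamma .$$

Attach to each $z\in A$ the first such head in a fixed enumeration. We will show that

$$\alpha:=\Pr(A)\le7\sqrt K\,e^{-\gamma/2}. \tag{11}$$

Assume $\alpha>0$. The plan is to show that two lists in $A$ give wrong responses at many common points. A mixture of the two lists then has too many ambiguous points to lie in $A$.

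*Step 1: Responses persist across lists.* Let $z,z'\in A$ have heads $C,C'$. Let $\tau:J\to[K]$ be injective, with $J\subseteq[K]$ and $z_i=z'_{\tau(i)}$ for $i\in J$. With $p$ and $q$ referring to $z$, we claim that

$$\sum_{i\in J}q(C_i\setminus C'_{\tau(i)})\le2\gamma. \tag{12}$$

Every summand of $d$ is non-negative, so the left side is at most $d+\sum_{i\in J}p(C_i\setminus C'_{\tau(i)})$. Moreover,

$$p(C_i\setminus C'_{\tau(i)})\le p_i(\Omega\setminus C'_{\tau(i)})+\sum_{k\ne i}p_k(C_i).$$

Summed over $i$, the first terms are at most the loss $\ell'$ of $z'$, and the second terms are at most $\ell$. Since $d+\ell+\ell'\le2\gamma$, (12) follows.

*Step 2: Trimming.* For $z\in A$, let $D_j=C_j\setminus\bigcup_{i\ne j}C_i$ if $q(C_j)\le2$, and let $D_j=\emptyset$ otherwise. These sets are disjoint, and $q(D_j)\le2$.

Taking $C'=\emptyset$ in the definition of $d$, and using $p(C_j)\le1+\sum_{k\ne j}p_k(C_j)$, gives $\sum_j(q(C_j)-1)_+\le d+\ell$. So the sets with $q(C_j)>2$ have total mass at most $2(d+\ell)$. Points lying in at least two sets contribute at most $2v$ to $\sum_jq(C_j)$. Therefore $\sum_jq(C_j\setminus D_j)\le2\gamma$, and

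$$w_D:=\sum_k\sum_{j\ne k}q_k(D_j)\ge t-2\gamma\ge t/2 .$$

*Step 3: Freezing part of the list.* Let $T$ be a uniformly random subset of $[K]$, with complement $I$. For $z\in A$, the sum $\sum_{k\in T}\sum_{j\in I}q_k(D_j)$ has mean $w_D/4$ and is at most $w_D$. Hence it is at least $w_D/8\ge t/16$ with probability at least $1/7$.

By averaging, we can fix $T$ and the classes $z_T$ so that the set

$$A'=\Big\{y=(y_j)_{j\in I}:\ (z_T,y)\in A,\ \ \nu(D(y))\ge t/16\Big\}$$

has probability at least $\alpha/7$. Here $\nu=\sum_{k\in T}q_k$ is a fixed measure, $D_j(y)$ are the trimmed sets of $(z_T,y)$, and $D(y)=\bigcup_{j\in I}D_j(y)$. Note that $\nu\le q$ for every list $(z_T,y)$.

*Step 4: Two lists overlap.* Fix $y^*\in A'$ with head $C^*$, and let $E=\Omega\setminus\bigcup_{k\in T}C_k^*$. A point outside $C_k^*$ lies either in no set of the head or in another one. Therefore

$$\nu(E)\le\sum_{k\in T}q_k(\Omega\setminus C_k^*)\le u+w\le M,$$

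where $u$ and $w$ refer to $C^*$.

Let $y\in A'$ have head $C$. The set $D(y)$ is disjoint from $C_k$ for $k\in T$, so $D(y)\setminus E\subseteq\bigcup_{k\in T}(C_k^*\setminus C_k)$. By (12),

$$\nu(D(y)\cap E)\ge t/16-2\gamma\ge t/32 .$$

Let $y,y'$ be independent, each conditioned to lie in $A'$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\nu\big(D(y)\cap D(y')\big)\ge\int_E\Pr(x\in D(y))^2\,d\nu(x)\ge\frac{(t/32)^2}M=256\gamma .$$

For $i,j\in I$, put $c_{ij}=\nu(D_i(y)\cap D_j(y'))$. This matrix has row and column sums at most $2$, and its entries sum to $\nu(D(y)\cap D(y'))$. The average of $\sum_ic_{i,\pi(i)}$ over the $|I|$ cyclic shifts $\pi$ of $I$ is at most $2$. Hence there is a fixed $\pi$ for which

$$X=\sum_{i\ne j}c_{i,\pi(j)}$$

satisfies $\mathbb EX\ge256\gamma-2\ge254\gamma$. Since $X\le K$, we get $\Pr(X\ge128\gamma)\ge126\gamma/K\ge1/K$. Under the unconditioned product law of $(y,y')$, the set $\mathcal B=\{(y,y')\in A'\times A':X\ge128\gamma\}$ thus satisfies

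$$\Pr(\mathcal B)\ge\frac{\alpha^2}{49K}. \tag{13}$$

*Step 5: Mixtures leave $A$.* For $\sigma\in\{0,1\}^I$, let $S_\sigma$ exchange $y_i$ with $y'_{\pi(i)}$ whenever $\sigma_i=1$. Let $y^\sigma$ be the first component of $S_\sigma(y,y')$.

Fix $(y,y')\in\mathcal B$, with heads $C,C'$. Suppose that $(z_T,y^\sigma)\in A$, with head $C''$. Two applications of (12) give

$$\sum_{i:\sigma_i=0}\nu(C_i\setminus C''_i)\le2\gamma,\qquad\sum_{j:\sigma_j=1}\nu(C'_{\pi(j)}\setminus C''_j)\le2\gamma .$$

The sets $D_i(y)\cap D_{\pi(j)}(y')$ with $\sigma_i=0$ and $\sigma_j=1$ are pairwise disjoint. Outside a set of $\nu$-measure at most $4\gamma$, each is contained in $C''_i\cap C''_j$. The points covered twice by $C''$ have $\nu$-measure at most $v''\le\gamma$. Therefore

$$X_\sigma:=\sum_{i\ne j}(1-\sigma_i)\sigma_j\,c_{i,\pi(j)}\le5\gamma\le X/8 .$$

For uniform $\sigma$, however, $\mathbb EX_\sigma=X/4$. Changing $\sigma_i$ changes $X_\sigma$ by at most

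$$\max\Big\{\sum_{j\ne i}c_{i,\pi(j)},\ \sum_{j\ne i}c_{j,\pi(i)}\Big\}.$$

These bounds are each at most $2$ and sum to at most $2X$, so their squares sum to at most $4X$. McDiarmid's inequality gives

$$\Pr_\sigma\big((z_T,y^\sigma)\in A\big)\le e^{-X/128}\le e^{-\gamma}. \tag{14}$$

*Step 6: Counting.* The maps $S_\sigma$ form a group that preserves the product law. Hence

$$\Pr(\mathcal B)=\mathbb E_{y,y'}\Pr_\sigma\big(S_\sigma(y,y')\in\mathcal B\big).$$

The inner probability is constant on each orbit. It is zero on orbits that miss $\mathcal B$. On any other orbit we may evaluate it at a point of $\mathcal B$, where (14) bounds it by $e^{-\gamma}$. So $\Pr(\mathcal B)\le e^{-\gamma}$, and (13) gives (11).

There are at most $K^4$ pairs $(t,M)$. By (11), with probability at least $1-\delta$ the list $z$ avoids $A$ for every pair with $\gamma\ge s_0$. On this event, consider any head. If $w<1$, the conclusion is immediate. Otherwise take $t=\lfloor w\rfloor\ge w/2$ and $M=\lceil u+w\rceil\le\min\{2(u+w),K^2\}$. Then either $\gamma<s_0$ or $\gamma<\ell+d+v$. In both cases,

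$$\frac{w^2}{2^{21}(u+w)}\le\gamma\le\ell+d+v+s_0 .\qquad∎$$

*Proof of Theorem 3.* Fix $\psi$ and $\theta\in\{2^{-i}:0\le i\le\lceil\log_2K\rceil\}$. Let $\Omega=\mathcal X\times[0,1)$, and let $\mathcal C$ consist of the sets

$$\{(x,\tau):\tau<\Phi_\rho(-g(\psi(x)))\},\qquad g\in\mathcal G .$$

The constant $g=-\rho$ gives the empty set. Put $p_k=a_kP_k\otimes\mathrm{Leb}$ and $q_k=\theta b_kQ_k\otimes\mathrm{Leb}$. There are at most $K|\Psi|$ pairs $(\psi,\theta)$. Apply Lemma C.1 to each, with failure probability $\delta/(K|\Psi|)$. Then $s_0\le18\ln(K|\Psi|/\delta)$.

Given $m\in[1,K_t]$, choose $\theta$ so that $\tilde m=\theta K_t\in(m/2,m]$. For the head defined by $f$, integration over $\tau$ gives

$$u=\tilde mU,\quad v=\tilde mV,\quad w=\tilde mW,\quad\ell\le K_s\,\mathcal E^{(\rho)}_{P^\psi}(f),\quad d\le m\,d_B(\psi,f).$$

The bound on $\ell$ uses $1-\Phi_\rho(-t)\le\Phi_\rho(t)$. The bound on $d$ uses $\tilde m\le m$ and $K_s=mB$. Hence $\ell+d+v+s_0\le18m\eta\le36\tilde m\eta$.

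The lemma now yields $W^2\le C\eta(U+W)$ with $C=36\cdot2^{21}$. Solving this quadratic inequality gives $W\le C\eta+\sqrt{C\eta U}$, which implies (5). ∎

*Proof of Corollary 3.* By (5) and $\mathcal E_{Q^\psi}(h_f)\le W+U$, the target error of any $(\psi,f)$ is $O(\eta+U)$. This is a constant times the sum of the objective (6) and the logarithmic term. It remains to evaluate (6) at $\psi^*$.

The assumptions give $b_k\le a_k$, and so $Q^{\psi^*}\le(K_s/K_t)P^{\psi^*}\le BP^{\psi^*}$ as joint measures. Hence $d_B(\psi^*,f)=0$ for every $f$. Moreover,

$$U+V=\mathbb E_{Q^{\psi^*}}\min_k\|r-e_k\|_1\le\mathbb E_{Q^{\psi^*}}\|r-e_y\|_1\le B\,\mathcal E^{(\rho)}_{P^{\psi^*}}(f).$$

So the minimum of (6) is at most $2B\inf_f\mathcal E^{(\rho)}_{P^{\psi^*}}(f)$. ∎

## Appendix D: Proofs of the Lower Bounds

*Proof of Proposition 1.* Let $P_z$ and $Q_z$ be point masses at two independent uniform points of the circle. The source points are almost surely distinct. Each is then strictly separated from the others by a line, and rescaling gives zero margin loss.

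The marginals $P_x$ and $Q_x$ are empirical measures of $K$ independent points from the same law. The expected uniform deviation of such a measure over a family of VC dimension $n$ is $O(\sqrt{n/K})$ [22, Chapters 3 and 4]. This proves the second claim.

Given $P$ and $Q_x$, the labeling of the target points is a uniformly random bijection. This proves the third claim. ∎

In the next two proofs the feature space is finite. The space $\mathcal G$ consists of the constant $-\rho$ and the functions $g_c$ that equal $\rho$ at the point $c$ and $-\rho$ elsewhere. Each source class is a point mass at a *center* $c_k$, and we take $f_k=g_{c_k}$. Then $K_s\mathcal E_P^{(\rho)}(f)$ is the number of ordered pairs of source classes with equal centers.

*Proof of Theorem 4.* The feature space consists of $n$ blocks $\{i\}\times\mathbb F_2^\beta$ and a further set $E$ of size $2^\beta K^2$. A center falls in each block with probability $1/K$, and otherwise in $E$. It is uniform within the part where it falls.

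For $\theta\in(\mathbb F_2^\beta)^n$, let $T_\theta(i,x)=(i,x+\theta_i)$, and let $T_\theta$ fix $E$. Under $\Pi_\theta$, the class with center $c$ has source instance $(\mathrm s,c)$ and target instance $(\mathrm t,T_\theta c)$. Define $\psi_\theta(\mathrm s,c)=c$ and $\psi_\theta(\mathrm t,c)=T_\theta c$.

Since $T_\theta$ is an involution, $\psi_\theta$ aligns every class. The expected number of ordered pairs with equal centers is at most $n2^{-\beta}+2^{-\beta}$. This proves the first claim.

Now let $\theta$ be uniform. A given block contains exactly two classes, with distinct centers, with probability

$$\tfrac12(1-1/K)^{K-1}(1-2^{-\beta})\ge\frac1{4e}.$$

If these centers are $(i,x)$ and $(i,x')$, replacing $\theta_i$ by $\theta_i+x+x'$ leaves $P$ and $Q_x$ unchanged. It also exchanges the labels of the two target instances. Any learner therefore makes at least one error on these two instances in expectation.

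Summing over blocks, the average target error is at least $n/(4eK)\ge n/(11K)$. Some $\theta$ attains at least the average. ∎

*Proof of Proposition 2.* Take $N=\lceil\omega K\rceil$ cells and a further set $E$ of size $K^4$, and let $\psi$ be the identity. A class is of one of three types.

- With probability $\omega/2$ it is unknown ($a=0$, $b=1$), and its target distribution is uniform on the cells.
- With probability $\varepsilon$ it occurs only in the source ($a=1$, $b=0$), and its center is a uniformly random cell.
- Otherwise it is shared ($a=b=1$), and both of its distributions are the point mass at one uniformly random center in $E$.

With probability tending to one, the centers in $E$ are distinct and the number $K_u$ of unknown classes is at most $N$. Then $K_tQ_x\le K_sP_x$ at every center. The responses of $f$ vanish elsewhere, so $d_B=0$.

By the law of large numbers, $K_u/N\to1/2$ and $K_t/K\to1-\varepsilon\in[1/2,1]$. Each source-only class contributes $K_u/N$ to $K_tW$, so $W\ge\varepsilon/2-o(1)$. Only unknown classes contribute to $U$, so $U\le K_u/K_t\le\omega+o(1)$.

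Let $Z$ be the number of ordered pairs of source-only classes in a common cell. It has mean $K(K-1)\varepsilon^2/N$ and variance $O(K)$, so $Z/K\to\varepsilon^2/\omega$ in probability. Both $B\mathcal E^{(\rho)}_P(f)$ and $V$ are at most $Z/K_t$. Hence $\eta\le4\varepsilon^2/\omega+o(1)$. ∎
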